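# Learning or Silence in Adaptively Synchronized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a knowledge leader can teach its dynamics to adaptive followers that act back on it, with no assumption of persistent excitation. The setting is the adaptive network of Wang and Slotine, with autonomous dissipative nodes, full-state coupling on an undirected graph, and a generic nondegeneracy condition. Above the synchronization threshold, every solution either learns the parameters or comes to rest at an equilibrium of the leader. Suppose that the followers' model is rich enough, for instance that it contains the affine vector fields, and that the coupling exceeds a second explicit threshold. Then an equilibrium captures a set of positive measure if and only if its number of unstable eigenvalues is even. Such an equilibrium always exists, so learning fails on an open set even for oscillating or chaotic leaders. The failure extends to a broad class of gradient-like laws whose gain grows sublinearly with the estimate. This rate is sharp: linear growth with a large enough constant gives learning from almost every initial condition, provided the leader has no stable equilibrium.

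## I. INTRODUCTION

Synchronization has long been used to estimate the parameters of a dynamic system [3], [4]. Wang and Slotine [1], [2] brought this idea to networks. Some nodes, the *knowledge leaders*, hold the true parameters, and the others adjust their estimates using the local coupling force. They proved that the network synchronizes, and that the estimates converge if the resulting motion is persistently exciting. They also concluded that oscillators supply this excitation, on the ground that convergence to an unstable state can be ruled out.

That last step needs proof, because a knowledge leader is pushed by its followers. The motion from which they learn depends on what they currently believe. Later convergence results use a leader that receives no input [5], [6], or assume an excitation condition [7]. The failures of identification analyzed in [4] concern one-way coupling, where the learner cannot change the signal.

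Here we determine when learning takes place in the mutually coupled network. The nodes are autonomous and dissipative, the coupling is full-state and undirected, and the dynamics satisfies a generic nondegeneracy condition. There are three main conclusions.

1. For rich models and sufficiently strong coupling, the followers can stop the leader at any equilibrium of even index, however unstable. They almost never stop it at one of odd index. Every dissipative system has an equilibrium of even index, so learning is never almost global (Theorem 3).
2. Under the same hypotheses, normalization, filtered regressors, momentum and added gains of sublinear growth in the estimate do not remove the failure (Theorem 4).
3. A sufficiently large gain of linear growth makes capture by unstable equilibria a null event. It needs only the original synchronization condition and leaves the leaders unchanged (Theorem 5).

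Several ingredients have precedents. An adaptive system can settle on a wrong model that agrees with the data it generates [8]. Fixed mismatches between oscillators can quench them [9], [10]. A parity condition is familiar for controllers designed to stabilize an unknown steady state [11]–[13]. The contribution here is to show that a learning network acts as such a controller for an open cone of large initial errors, whatever its adaptation gains, and to find the gain growth needed to prevent it.

Section II gives the model and the tools. Section III treats the two-neuron example of [1]. Section IV contains the network results, and Section V concludes. The longer proofs are in the appendices.

## II. SYNCHRONIZATION WITH KNOWLEDGE LEADERS

### A. Graph Theory Preliminaries

The graph has $n$ nodes and is connected, with scalar weights $k_{ij}=k_{ji}\ge0$. Its Laplacian is $L$, with second smallest eigenvalue $\lambda_2>0$. Node states lie in $\mathbb R^m$, and $\mathbf L=L\otimes I_m$. The coupling force on node $i$ is
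$$u_i=\sum_j k_{ij}(x_j-x_i),\qquad\text{so that}\quad u=-\mathbf Lx .$$

The nodes are divided into two nonempty sets, the leaders $\mathcal K$ and the followers $\mathcal F$. Let $E$ be the diagonal matrix with entries $1$ on $\mathcal K$ and $0$ on $\mathcal F$. A subscript $(q)$ deletes row and column $q$. The matrix $L_{(q)}$ is positive definite.

### B. Analysis Tools

A matrix $X$ is *positive stable* if $-X$ is Hurwitz. A matrix with positive definite symmetric part is positive stable, and its principal submatrices and Schur complements also have positive definite symmetric parts. The *index* of a hyperbolic equilibrium is the number of its eigenvalues in the right half-plane. We use three known results.

**(T1) Unstable equilibria.** In a smooth, forward complete system, consider all equilibria whose linearization has an eigenvalue with positive real part. The initial conditions converging to one of them form a null set, even if these equilibria are not isolated. This follows from the center-stable manifold theorem [14, Theorem III.7] and a countable covering, as in [15].

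**(T2) Manifolds of equilibria** [16]. Suppose that, at a point of a manifold of equilibria, the linearization transverse to the manifold is Hurwitz. Then every solution starting near that point converges to a nearby point of the manifold.

**(T3) Factorization** [17]. A real nonscalar matrix with positive determinant is a product of two real matrices whose eigenvalues are all positive.

### C. The Adaptive Network

Let $f$ be the true vector field and $a\in\mathbb R^p$ its parameter. Follower $i$ has an estimate $\hat a_i$, with error $\theta_i=\hat a_i-a$. The network of [1], [2] is
$$
\begin{aligned}
\dot x_i&=f(x_i)+u_i, && i\in\mathcal K,\\
\dot x_i&=f(x_i)+W(x_i)\theta_i+u_i,\qquad \dot\theta_i=P_iW(x_i)^Tu_i, && i\in\mathcal F,
\end{aligned}\tag{1}
$$
where $f$ and $W$ are smooth and $P_i=P_i^T>0$. We use the following assumptions.

**(A1) Dissipation and synchronization.** For some $c_1>0$, we have $x^Tf(x)\le c_0-c_1|x|^2$. The symmetric part of $\partial f/\partial x$ is everywhere at most $\mu I$, where $0\le\mu<\lambda_2$.

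**(A2) Nondegeneracy.** The equilibria of $f$ are hyperbolic, and none of even index has a symmetric positive definite Jacobian. If $W(x(t))\theta\equiv0$ along a nonconstant solution of $\dot x=f(x)$, then $\theta=0$.

**(A3) Richness.** At each equilibrium $x^*$ of $f$, the value and the Jacobian of the field $W(\cdot)\theta$ can be assigned arbitrarily by choosing $\theta$.

Assumption (A2) is generic when $W$ is analytic with linearly independent columns (Appendix A). It concerns the uncoupled node only. Assumption (A3) holds whenever the columns of $W$ span the affine fields, as in a full polynomial model.

The Lyapunov function of [1] is
$$V=\tfrac12x^T\mathbf Lx+\tfrac12\sum_{i\in\mathcal F}\theta_i^TP_i^{-1}\theta_i .$$
Under (A1),
$$
\dot V=\sum_{i<j}k_{ij}(x_i-x_j)^T\big(f(x_i)-f(x_j)\big)-|u|^2\ \le\ -(\lambda_2-\mu)\,x^T\mathbf Lx. \tag{2}
$$

A *rest state over $x^*$* is a point at which every $x_i$ equals the equilibrium $x^*$ and $W(x^*)\theta_i=0$ for every follower. At such a point the followers agree with the leader about where the equilibrium is. They may be wrong about its stability.

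## III. TWO COUPLED NEURONS WITH ADAPTATION

The mechanism already appears in the first example of [1]. The leader is the FitzHugh–Nagumo neuron
$$\dot v_1=v_1(\alpha-v_1)(v_1-1)-w_1+I+k(v_2-v_1),\qquad \dot w_1=\beta v_1-\gamma w_1 .$$
The follower has the same equations with the indices exchanged and with an estimate $\hat a$ of $a=(\alpha,I,\gamma,\beta)$. With $x_i=(v_i,w_i)$, it adapts by
$$
\dot{\hat a}=PW(x_2)^T(x_1-x_2),\qquad W=\begin{bmatrix}v^2-v&1&0&0\\0&0&-w&v\end{bmatrix}.
$$
The coupling acts only through $v$, and (A3) fails, so we treat this system directly.

Take the values of [1]: $\alpha=5.32$, $I=20$, $\gamma=0.1$, $\beta=3$ and $k=15$. The isolated neuron has a single equilibrium $x^*$, with $v^*\approx0.630$. The slope of the cubic there is $j\approx1.45$. The Jacobian has trace $j-\gamma>0$ and determinant $\beta-j\gamma>0$, so $x^*$ is repelling. By the Poincaré–Bendixson theorem, every other solution of the isolated neuron approaches a periodic orbit.

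**Theorem 1.** *For every positive diagonal $P$, there is a nonempty open set of initial conditions from which both neurons converge to $x^*$ and $\hat a$ converges to a value different from $a$.*

**Proof:** Consider the rest state with
$$\hat\alpha-\alpha=-\frac{\delta}{2v^*-1},\qquad \hat I-I=-(\hat\alpha-\alpha)(v^{*2}-v^*),\qquad\hat\beta=\beta,\qquad\hat\gamma=\gamma ,$$
where $\delta>0$. The follower's cubic has slope $j-\delta$ there. Put $r=W(x^*)(\hat a-a)$ and $W(x^*)PW(x^*)^T=\mathrm{diag}(G_1,G_2)>0$. The linearization transverse to the plane of rest states is
$$
\begin{aligned}
\dot v_1&=jv_1-w_1+k(v_2-v_1), & \dot w_1&=\beta v_1-\gamma w_1,\\
\dot v_2&=(j-\delta)v_2-w_2+r_1+k(v_1-v_2), & \dot w_2&=\beta v_2-\gamma w_2+r_2,\\
\dot r_1&=G_1(v_1-v_2), & \dot r_2&=G_2(w_1-w_2).
\end{aligned}
$$
Let $d(s)=(s-j)(s+\gamma)+\beta$ and $c(s)=s^2+\gamma s+G_2$. Elimination gives the characteristic polynomial $\Pi_0+\delta\Pi_1$, where
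$$
\Pi_0=d(s)\big[(s^2+(2k-j)s+G_1)\,c(s)+\beta s^2\big],\qquad
\Pi_1=s\,c(s)\,\big[d(s)+k(s+\gamma)\big].
$$

As $\delta\to\infty$, one root equals $-\delta+O(1)$. Four roots tend to those of the two quadratic factors of $\Pi_1$, both of which have positive coefficients. The last root is
$$-\frac{\Pi_0(0)}{\delta\,\Pi_1'(0)}+o(\delta^{-1})=-\frac{G_1d(0)}{\delta\,(d(0)+k\gamma)}+o(\delta^{-1}),$$
and $d(0)>0$. The linearization is therefore Hurwitz for large $\delta$, and (T2) applies. □

## IV. LEARNING AND SILENCE IN COUPLED NETWORKS

### A. Basic Results

We first show that coming to rest is the only way for learning to fail.

**Theorem 2.** *Assume (A1) and (A2). Every solution of (1) is bounded and synchronizes, and its parameter estimates converge. Either every $\theta_i\to0$, or the solution converges to a rest state.*

**Proof:** By (2), $\theta$ and the differences $x_i-x_j$ are bounded. The differences, and hence $u$, are also square integrable. A leader is a dissipative system with bounded input, so its state is bounded. Hence all states are bounded.

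We now use LaSalle's principle, as in [4]. The limit set $\Omega$ is compact, connected and invariant. On it, $V$ is constant and $x_1=\dots=x_n$. Along any solution in $\Omega$, the errors $\theta_i$ are constant. The leaders' equation shows that the common state solves $\dot x=f(x)$, and the followers' equation then gives $W(x(t))\theta_i\equiv0$.

If one solution in $\Omega$ is nonconstant, (A2) gives $V=0$ on it. Then $V=0$ on all of $\Omega$, and $\theta\to0$.

Otherwise $\Omega$ consists of rest states. The equilibria of $f$ are isolated, so all $x_i$ converge to one equilibrium $x^*$, and $W(x^*)\theta_i\to0$. It remains to prove that $\theta$ converges.

Put $\xi_i=x_i-x^*$, and let $J$ be the Jacobian of $f$ at $x^*$. By hyperbolicity there is a symmetric $H$ with $J^TH+HJ\ge2I$. For a leader $i$ and large $t$,
$$\frac d{dt}\,\xi_i^TH\xi_i\ge|\xi_i|^2-C|u_i|^2 .$$
Thus $\xi_i$ is square integrable for a leader, and therefore for every node. For $b\in\ker W(x^*)$,
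$$\frac d{dt}\,b^TP_i^{-1}\theta_i=(W(x_i)b)^Tu_i=O(|\xi_i|\,|u_i|),$$
which is integrable. So these linear functions of $\theta_i$ converge. Together with $W(x^*)\theta_i$ they determine $\theta_i$, because $P_i>0$. □

Fix an equilibrium $x^*$ with Jacobian $J$, and define
$$M=L\otimes I-E\otimes J .$$

**Lemma 1.** *Under (A1), if $x^*$ is hyperbolic, then $\det M$ is positive for even index and negative for odd index.*

See Appendix B for the proof.

To stop the leaders, the followers must be coupled to them strongly enough. We require that
$$L_{(q)}>\mu E_{(q)}\quad\text{for some follower } q. \tag{3}$$
On any connected graph, (3) holds once the weights are scaled up sufficiently.

With a single leader, say node $1$, condition (3) follows from $\lambda_2>2\mu$, whatever the size of the network. Indeed, a nonzero vector $v$ with $v_q=0$ satisfies $v^TLv>0$ and $v^TLv\ge\lambda_2v_1^2/2$.

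Under (3), the block $M_{\mathcal{KK}}$ has positive definite symmetric part. Let
$$S=M_{\mathcal{FF}}-M_{\mathcal{FK}}M_{\mathcal{KK}}^{-1}M_{\mathcal{KF}} .$$
If the followers are held at small displacements $\eta$ from $x^*$ and the leaders settle, the force on the followers is $-S\eta$ to first order.

**Lemma 2.** *Assume (A1), (A2) and (3), and let $x^*$ have even index. Let $G=\mathrm{diag}(G_i)_{i\in\mathcal F}$ have symmetric positive definite blocks. There is a block diagonal matrix $X=\mathrm{diag}(X_i)$ such that $X$ and $X^{-1}GS$ are both positive stable.*

See Appendix C for the proof.

**Theorem 3.** *Assume (A1)–(A3) and (3). For any gains $P_i$, the network (1) has the following properties.*

*(a) If $x^*$ has odd index, the initial conditions from which the nodes converge to $x^*$ form a null set.*

*(b) If $x^*$ has even index, there are a neighborhood $\mathcal U$ of $x^*$ and a nonempty open cone $\mathcal C$ of parameter errors with the following property. Let the followers start in $\mathcal U$ and the leaders in any prescribed bounded set. If $\theta(0)\in\mathcal C$ is large enough, all nodes converge to $x^*$, and*
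$$|\theta_i(\infty)|\ge\tfrac12|\theta_i(0)|>0\qquad\text{for every follower } i .$$

*(c) An equilibrium of even index exists. Hence learning fails on a nonempty open set of initial conditions.*

**Proof:** (a) By Theorem 2, such a solution converges to a rest state over $x^*$. By (T1), it suffices to show that each of these rest states is linearly unstable.

At a given rest state, let $D_i$ be the Jacobian of $W(\cdot)\theta_i$ at $x^*$. By (A3), $W(x^*)$ is onto, so
$$G_i=W(x^*)P_iW(x^*)^T>0 .$$
In the variables $\xi_i=x_i-x^*$ and $r_i=W(x^*)\theta_i$, the transverse linearization is
$$
\begin{aligned}
\dot\xi_i&=-(M\xi)_i, && i\in\mathcal K,\\
\dot\xi_i&=(J+D_i)\xi_i-(M\xi)_i+r_i,\qquad \dot r_i=-G_i(M\xi)_i, && i\in\mathcal F.
\end{aligned}\tag{4}
$$
Call its matrix $\mathcal A$. Then
$$
\det(-\mathcal A)=\det\begin{bmatrix}M_{\mathcal{KK}}&M_{\mathcal{KF}}&0\\ *&*&-I\\ GM_{\mathcal{FK}}&GM_{\mathcal{FF}}&0\end{bmatrix}=\det G\,\det M .
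$$
This does not depend on the $D_i$, and it is negative by Lemma 1. So $\mathcal A$ has a positive real eigenvalue.

(b) See Appendix D. The idea is to give the followers errors for which $D_i=-X_i/\varepsilon$, with $X$ from Lemma 2. Each follower is then pinned to a slowly moving point. The leaders settle against the pinned followers, and adaptation carries the pinning points to $x^*$.

(c) By (A1), $x^Tf(x)<0$ on a large sphere, so $-f$ has degree one on the enclosed ball. Therefore
$$\sum_{f(x^*)=0}(-1)^{\mathrm{index}(x^*)}=1,$$
and at least one index is even. □

*Remarks:*

- Theorems 2 and 3 classify the outcomes. Almost every solution learns or stops at an equilibrium of even index, and each such equilibrium captures an open set. The sole repelling equilibrium of a planar oscillator always does so.

- The failure set does not become negligible for broad initial guesses. Draw the initial states from a positive density. Independently, draw the estimates as a standard Gaussian vector multiplied by $R$. Since $\mathcal C$ is an open cone, the failure probability stays bounded away from zero as $R\to\infty$.

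- One misinformed node can be enough. If $L_{(q)}>\mu I$, each equilibrium of even index has a transversely stable rest state in which every node except $q$ holds the exact parameters (Appendix D). Thus a node that loses its parameters may stop the network instead of recovering them.

- Small errors are safe. Over an unstable equilibrium, the rest state with $\theta=0$ inherits the eigenvalues of $J$, so rest states with small $\theta$ are unstable too. Since $V$ does not increase, almost no solution with small $V(0)$ converges to them.

**Example.** Take FitzHugh–Nagumo nodes with the values of Section III, full-state coupling, and an unknown affine part. Substitution in the equations shows that no nonconstant orbit lies on a line. The equilibrium is hyperbolic with a nonsymmetric Jacobian, so (A2) and (A3) hold. Its index is two. Hence, on every connected graph with strong enough coupling, the spiking stops for an open set of initial conditions. This is so even when all nodes but one are leaders. □

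### B. Other Adaptive Laws

The failure is not specific to the law in (1). Give each follower a filter state $\zeta_i$, a scalar gain $g_i$, and smooth dynamics
$$
\begin{aligned}
\dot x_i&=f(x_i)+W(x_i)\theta_i+g_i(\theta_i)u_i+A_i(x_i,\zeta_i,u_i),\\
\dot\theta_i&=B_i(x_i,\zeta_i,u_i),\qquad\dot\zeta_i=Z_i(x_i,\zeta_i,u_i).
\end{aligned}\tag{5}
$$
Call this law *gradient-like at $x^*$* if the following hold.

1. For constant $(x,u)$ near $(x^*,0)$, the filter has an equilibrium $\bar\zeta_i(x,u)$, smooth in $(x,u)$, with Hurwitz linearization.
2. For all $x$ near $x^*$, both $A_i$ and $B_i$ vanish at $(x,\bar\zeta_i(x,0),0)$.
3. The static gain
$$G_i=W(x^*)\,\frac{\partial}{\partial u}\Big[B_i\big(x^*,\bar\zeta_i(x^*,u),u\big)\Big]_{u=0}$$
is symmetric positive definite.

Under (A3), this class contains (1), its normalized versions, and the proportional-integral law of [2]. It also contains filtered regressors ($\dot\zeta=W-\zeta$, $\dot\theta=P\zeta^Tu$) and momentum ($\dot\zeta=PW^Tu-\zeta$, $\dot\theta=\zeta$). Different followers may use different laws.

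**Theorem 4.** *Assume (A1)–(A3) and (3), and let $x^*$ have even index. Suppose that each follower is gradient-like at $x^*$, with $g_i(\theta_i)=o(|\theta_i|)$ as $|\theta_i|\to\infty$. Then there is a nonempty open cone $\mathcal C$ with the following property. If all nodes start near $x^*$, each filter starts near $\bar\zeta_i(x^*,0)$, and $\theta(0)\in\mathcal C$ is large enough, then all nodes converge to $x^*$ and $|\theta_i(\infty)|\ge\frac12|\theta_i(0)|>0$ for every follower. The neighborhoods do not depend on $\theta(0)$.*

See Appendix D for the proof.

The growth condition cannot be relaxed to linear growth. Keep the leaders unchanged, and let the followers use
$$
\dot x_i=f(x_i)+W(x_i)\theta_i+g_iu_i,\qquad\dot\theta_i=P_iW(x_i)^Tu_i,\qquad g_i=\kappa\sqrt{1+|\hat a_i|^2}. \tag{6}
$$
Each follower computes $g_i$ from its own estimate.

**Theorem 5.** *Assume (A1) and (A2). There is $\kappa_*\ge1$, independent of the $P_i$ and of the initial condition, such that the following holds for $\kappa\ge\kappa_*$. Every solution with followers (6) is bounded and synchronizes. Almost every solution either has $\theta\to0$ or converges to a rest state over a stable equilibrium of $f$. If $f$ has no stable equilibrium, almost every solution learns the parameters and does not come to rest.*

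**Proof:** In (2), the term $|u|^2$ is replaced by $\sum_{\mathcal K}|u_i|^2+\sum_{\mathcal F}g_i|u_i|^2$. Since $g_i\ge1$, the inequality remains valid, and so does the proof of Theorem 2. There are finitely many equilibria. By (T1), it suffices to fix an unstable one and show that, for large $\kappa$, every rest state over it is linearly unstable.

Define $D_i$ and $G_i$ as in (4), where now only $G_i\ge0$ is known. For $\operatorname{Re}s>0$, put
$$Y_i(s)=(g_iI+G_i/s)^{-1}(sI-J-D_i),\qquad i\in\mathcal F,$$
and put $Y_i=0$ for leaders. Suppose that $\xi\ne0$ satisfies
$$\big[\mathbf L+E\otimes(sI-J)+\mathrm{diag}(Y_i(s))\big]\xi=0. \tag{7}$$
Set $u=-\mathbf L\xi$. Then $\xi$, together with the parameter variations $P_iW(x^*)^Tu_i/s$, is an eigenvector of the linearization with eigenvalue $s$.

The polynomial $\det[\mathbf L+E\otimes(sI-J)]$ vanishes at each eigenvalue of $J$, with a synchronized null vector. It is nonzero for real $s>\mu$, where the matrix has positive definite symmetric part. Choose a closed disc in the open right half-plane, centered at an unstable eigenvalue of $J$, with no zero of this polynomial on its boundary.

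Since $G_i\ge0$ and $\operatorname{Re}(1/s)>0$, we have $\|(g_iI+G_i/s)^{-1}\|\le1/g_i$. Also, $D_i$ is affine in $\hat a_i$. Hence on the disc
$$\|Y_i(s)\|\le\frac{C(1+|\hat a_i|)}{g_i}\le\frac{2C}{\kappa},$$
uniformly over all rest states and all $P_i$. For large $\kappa$, Rouché's theorem gives an $s$ in the disc at which (7) has a nonzero solution. □

### C. Leader Combination

The remedy can also be placed at a leader. A *power leader*, in the terminology of [1], ignores the forces acting on it. It is enough for one knowledge leader to have this power at finitely many points.

Let node $1$ be a leader, and replace its equation in (1) by
$$\dot x_1=f(x_1)+\chi(x_1)u_1,$$
where $\chi$ is smooth and $0\le\chi\le1$.

**Theorem 6.** *Assume (A1), (A2) and $L_{(1)}>\mu I$. If $\chi$ vanishes at every unstable equilibrium of $f$, the conclusions of Theorem 5 hold with the original followers (1).*

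**Proof:** Let $e=(x_i-x_1)_{i\ne1}$. Then $x^T\mathbf Lx=e^T(L_{(1)}\otimes I)e$ and $(u_i)_{i\ne1}=-(L_{(1)}\otimes I)e$. Therefore
$$\dot V\le\mu\,x^T\mathbf Lx-\sum_{i\ne1}|u_i|^2\le-\big(\lambda_{\min}(L_{(1)})-\mu\big)\,x^T\mathbf Lx,$$
and the proof of Theorem 2 applies. At any rest state over an unstable equilibrium, node $1$ linearizes to $\dot\xi_1=J\xi_1$. The full linearization thus has an unstable eigenvalue, and (T1) completes the proof. □

Merely reducing the leader's sensitivity is not enough at strong coupling. Suppose (A3) holds and $\chi(x^*)>0$ at an equilibrium of even index. Replace $E_{11}$ by $1/\chi(x^*)$ in $M$ and in (3). Whenever this modified condition (3) holds, Appendix C and the local argument of Appendix D again give capture of an open set.

## V. CONCLUDING REMARKS

The instability of an equilibrium does not protect a knowledge leader from being stopped there. For rich models and strong coupling, the equilibria that capture the network are exactly those of even index, and dissipation guarantees that one exists. Among the laws (5), linear growth of the gain in the estimate is the critical rate for preventing capture.

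The network theorems concern autonomous nodes with scalar symmetric weights. We have not determined the weakest coupling at which capture occurs. The constant $\kappa_*$ depends on the graph and on the true dynamics, and it would be useful to have followers tune it locally.

## VI. APPENDICES

### A. Genericity of (A2)

Let $W$ be analytic, with columns that are linearly independent as vector fields. Put $N=m+p+1$ and $f_\pi=f+e^{-|x|^2}\pi$, where $\pi$ is a polynomial field of degree at most $N$. We show that $f_\pi$ satisfies (A2) for almost every $\pi$. Small $\pi$ also preserve (A1).

We use the following dimension count. Suppose a map of $(y,\pi)$ is a submersion, and a submanifold of its target has codimension greater than $\dim y$. Then, for almost every $\pi$, no $y$ is mapped into that submanifold.

The map from $(x,\pi)$ to the value and Jacobian of $f_\pi$ at $x$ is a submersion. Nonhyperbolic matrices lie in a proper algebraic set, and so do symmetric matrices when $m\ge2$. Requiring also that the value vanish gives a finite union of submanifolds of codimension at least $m+1$. This proves the first part of (A2). For $m=1$, its symmetry clause is vacuous.

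Now suppose that $W\theta$ vanishes along a nonconstant orbit, with $\theta\ne0$. Some component $h$ of $W\theta$ is a nonzero analytic function. Choose a point $x$ of the orbit at which its order of vanishing is least, say $\nu\ge1$. Some partial derivative $\psi$ of $h$, of order $\nu-1$, vanishes along the orbit and has $\nabla\psi(x)\ne0$. Its Lie derivatives satisfy
$$\mathcal L_{f_\pi}^k\psi(x)=0,\qquad k=1,\dots,N. \tag{8}$$

Fix the component and the partial derivative. There are countably many choices. On the open set where $f_\pi(x)\ne0$ and $\nabla\psi(x)\ne0$, the left sides of (8) form a submersion of $(x,\theta,\pi)$.

To see this, take a linear form $\ell$ with $\ell(f_\pi(x))=1$. Vary $\pi$ in the direction $y\mapsto\ell(y-x)^j\nabla\psi(x)$, for $0\le j<N$. The entries with $k\le j$ do not change. Entry $j+1$ changes at the nonzero rate $j!\,e^{-|x|^2}|\nabla\psi(x)|^2$. These variations give a triangular, invertible derivative. Since $N>m+p$, equations (8) have no solution in this open set for almost every $\pi$. □

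### B. Proof of Lemma 1

Triangularizing $J$ gives
$$\det M=\prod_\lambda\det(L-\lambda E),$$
where $\lambda$ runs over the eigenvalues of $J$ with multiplicity.

Suppose $\lambda$ is not real and $(L-\lambda E)v=0$. Taking the imaginary part of $v^*(L-\lambda E)v=0$ gives $Ev=0$. Then $Lv=0$, so $v$ is constant and vanishes on the leaders. Thus $v=0$, and each conjugate pair contributes a positive factor.

If $\lambda<0$, then $L-\lambda E$ is positive definite.

If $\lambda>0$, then $\lambda\le\mu<\lambda_2$. The form $L-\lambda E$ is positive definite on $\mathbf 1^\perp$ and negative on $\mathbf 1$. It has $n-1$ positive eigenvalues and one negative eigenvalue, so its determinant is negative.

The number of positive real eigenvalues of $J$ has the same parity as the index. □

### C. Proof of Lemma 2

Order the followers with $q$ last. By (3), the matrix obtained from $M$ by deleting node $q$ has positive definite symmetric part. So does its Schur complement $S'$, which is $S$ with node $q$ deleted. Let $S_q$ be the Schur complement of $S'$ in $S$. Equivalently, $S_q$ is the Schur complement of $M$ onto node $q$.

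We first compute $S_q$. Let $b$ be column $q$ of $L$ without its diagonal entry. Choose $T$ such that
$$T^TL_{(q)}T=I,\qquad T^TE_{(q)}T=\mathrm{diag}(\nu_k).$$
Then $\nu_k\ge0$, and $\mu\nu_k<1$ by (3). Put $\tilde b=T^Tb$. The identity $L\mathbf 1=0$ gives $\sum_k\tilde b_k^2=L_{qq}$ and $\sum_k\tilde b_k^2\nu_k=\operatorname{tr}E>0$. Therefore
$$
S_q=L_{qq}I-\sum_k\tilde b_k^2(I-\nu_kJ)^{-1}=\varphi(J),\qquad
\varphi(z)=-\sum_k\frac{\tilde b_k^2\nu_k\,z}{1-\nu_kz}.
$$

The function $\varphi$ takes nonreal values off the real axis. On $(-\infty,\mu]$ it satisfies $\varphi'<0$, and $\varphi(0)=0$. Since the index is even, $\det S_q>0$.

Next, $G_qS_q$ is not a negative multiple of $I$. If it were, $\varphi(J)$ would be symmetric negative definite. All eigenvalues of $J$ would then lie in $(0,\mu]$, where $\varphi$ has an analytic inverse. So $J$ would be a real polynomial in $\varphi(J)$, and hence symmetric positive definite. This contradicts (A2).

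It follows that $G_qS_q=\hat XR$ with $\hat X$ and $R$ positive stable. This is (T3) when $G_qS_q$ is nonscalar, and is immediate when it is a positive scalar.

Set $X_i=G_i$ for $i\ne q$, and $X_q=\hat X/\delta$ with $\delta>0$. Then
$$X^{-1}GS=\mathrm{diag}\big(I,\ \delta\hat X^{-1}G_q\big)\,S .$$
We finish with a block form of the scaling argument of Fisher and Fuller [18]. As $\delta\to0$, all but $m$ eigenvalues tend to those of $S'$. To find the others, substitute $s=\delta z$ in $\det(X^{-1}GS-sI)$ and divide the last block row by $\delta$. The limit is $\det S'\,\det(R-zI)$. These $m$ eigenvalues are therefore $\delta(z+o(1))$, with $z$ an eigenvalue of $R$. For small $\delta$, all eigenvalues have positive real part. □

### D. Proofs of Theorem 4 and Theorem 3(b)

*Coordinates.* Translate so that $x^*=0$ and $\bar\zeta_i(0,0)=0$. Take $X$ from Lemma 2, for the static gains $G_i$. By (A3), choose $\Theta_i^*$ such that the field $W(\cdot)\Theta_i^*$ vanishes at $0$ and has Jacobian $-X_i$ there. In particular $\Theta_i^*\ne0$.

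Write $\Theta=\varepsilon\theta$, with $0<\varepsilon\le1$. We work in a small neighborhood $\mathcal N$ of $(x,\zeta,\Theta)=(0,0,\Theta^*)$ on which $|\Theta_i-\Theta_i^*|<|\Theta_i^*|/3$. We separate three time scales, in the manner of singular perturbation theory [19].

By the implicit function theorem, $W(\cdot)\Theta_i$ has a unique zero $\eta_i(\Theta_i)$ near $0$, with
$$\eta_i(\Theta_i^*)=0,\qquad\frac{\partial\eta_i}{\partial\Theta_i}(\Theta_i^*)=X_i^{-1}W(0).$$

The variables $y=(x_{\mathcal K},\zeta)$ obey an equation $\dot y=h(y,x_{\mathcal F})$ that involves neither $\Theta$ nor $\varepsilon$. Its Jacobian $H$ in $y$ at the origin is block triangular. The diagonal blocks are $-M_{\mathcal{KK}}$ and the filter Jacobians, so $H$ is Hurwitz. Let $\bar y(\eta)$ be the solution of $h(\bar y,\eta)=0$ near the origin.

At $(y,x_{\mathcal F})=(\bar y(\eta),\eta)$, we have $u_{\mathcal F}=-S\eta+O(|\eta|^2)$ and $\zeta_i=\bar\zeta_i(\eta_i,u_i)$. Conditions 2 and 3 of the gradient-like definition then give
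$$W(0)B_i=-G_i(S\eta)_i+O(|\eta|^2).$$

Put $e=x_{\mathcal F}-\eta$, $z=y-\bar y(\eta)$ and $\rho=|e|+|z|+|\eta|$. Note that $|x|+|\zeta|=O(\rho)$. In $\mathcal N$,
$$
\begin{aligned}
\dot e&=\varepsilon^{-1}(-X+o(1))\,e+O(b_\varepsilon\rho),\\
\dot z&=(H+o(1))\,z+O(|e|)+O(\varepsilon\rho),\\
\dot\eta&=\varepsilon\,(-X^{-1}GS+o(1))\,\eta+\varepsilon\,O(|e|+|z|),\\
\dot\Theta&=O(\varepsilon\rho).
\end{aligned}\tag{9}
$$
Here $o(1)$ tends to zero as $\mathcal N$ shrinks, and all estimates are uniform in $\varepsilon$. The factor
$$b_\varepsilon=1+\max_i\sup_{\mathcal N}|g_i(\Theta_i/\varepsilon)|$$
satisfies $\varepsilon b_\varepsilon\to0$, by sublinear growth.

*A basin independent of $\varepsilon$.* The matrices $-X$, $H$ and $-X^{-1}GS$ are Hurwitz. Measure $e$, $z$ and $\eta$ in Euclidean norms for which the respective matrix is strictly contracting. Shrink $\mathcal N$ to absorb the $o(1)$ terms. For some $c,C>0$, the upper right derivatives satisfy
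$$
\begin{aligned}
|e|'&\le-c|e|/\varepsilon+Cb_\varepsilon\rho,\\
|z|'&\le-c|z|+C|e|+C\varepsilon\rho,\\
|\eta|'&\le\varepsilon\big(-c|\eta|+C|e|+C|z|\big).
\end{aligned}\tag{10}
$$

Let $\sigma=\min\{1,c/(4C)\}$ and
$$Q=\max\{|e|/\sigma^2,\ |z|/\sigma,\ |\eta|\},$$
so that $\rho\le3Q$. When the first, second or third entry attains the maximum, its derivative is at most, respectively,
$$
\Big(-\frac c\varepsilon+\frac{3Cb_\varepsilon}{\sigma^2}\Big)Q,\qquad
\Big(-c+C\sigma+\frac{3C\varepsilon}{\sigma}\Big)Q,\qquad
\varepsilon(-c+2C\sigma)\,Q .
$$
For $\varepsilon$ below some $\varepsilon_0$, all three are at most $-c\varepsilon Q/2$. Thus, while the solution stays in $\mathcal N$,
$$Q(t)\le Q(0)\exp(-c\varepsilon t/2),\qquad\int_0^t|\dot\Theta|\,ds\le C'Q(0),$$
with $C'$ independent of $\varepsilon$.

Consequently there is a smaller neighborhood $\mathcal N_0$, independent of $\varepsilon<\varepsilon_0$, whose solutions never leave $\mathcal N$. Along them $x\to0$ and $\Theta$ converges. The choice of $\mathcal N$ gives $|\Theta_i(\infty)|\ge\frac12|\Theta_i(0)|>0$.

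Let $\mathcal C$ be the cone generated by a small open ball around $\Theta^*$. Every sufficiently large vector in $\mathcal C$ equals $\Theta/\varepsilon$ for some $\Theta$ in that ball and some $\varepsilon<\varepsilon_0$. This proves Theorem 4.

*Arbitrary leader states.* Now use the law (1), and let the leaders start in a given bounded set. Condition (3) implies $L_{\mathcal{KK}}>\mu I$. By (A1), for suitable constants,
$$|x_{\mathcal K}|'\le-c|x_{\mathcal K}|+C|x_{\mathcal F}| \tag{11}$$
holds globally.

While $(x_{\mathcal F},\Theta)$ stays near $(0,\Theta^*)$, the leaders and the forces are therefore bounded independently of $\varepsilon$. Hence $\dot\Theta=O(\varepsilon)$ and $|e|'\le-c|e|/\varepsilon+O(1)$. On any fixed interval $[0,T]$, it follows that
$$|x_{\mathcal F}|+|\Theta-\Theta^*|\le C\big(|x_{\mathcal F}(0)|+|\Theta(0)-\Theta^*|\big)+C_T\,\varepsilon ,$$
where only $C_T$ depends on $T$ and on the leaders' initial set.

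Choose the initial neighborhood of $(0,\Theta^*)$ small, then $T$ large, and then $\varepsilon$ small. By (11), the solution is in $\mathcal N_0$ at time $T$. This proves Theorem 3(b).

*One misinformed follower.* Finally, assume $L_{(q)}>\mu I$. In (4), take $D_q=-\hat X/\varepsilon$ with $\hat X$ from Appendix C, and $\theta_i=0$ for $i\ne q$. Put $\eta=\varepsilon\hat X^{-1}r_q$ and $e=\xi_q-\eta$. Let $y$ collect the $\xi_i$ and $r_i$ with $i\ne q$.

With $\xi_q=0$, the function
$$\tfrac12\xi^T\mathbf L\xi+\tfrac12\sum_{i\in\mathcal F,\ i\ne q}r_i^TG_i^{-1}r_i$$
has derivative at most $-(\lambda_{\min}(L_{(q)})-\mu)\,\xi^T\mathbf L\xi$ along the $y$ subsystem. By LaSalle's principle, that subsystem is Hurwitz.

In its steady state for $\xi_q=\eta$, we have $(M\xi)_i=0$ for all $i\ne q$, so $(M\xi)_q=S_q\eta$. The slow matrix is therefore $-\hat X^{-1}G_qS_q=-R$, which is Hurwitz. The inequalities (10) hold for this linear system, so (4) is Hurwitz for small $\varepsilon$. By (T2), all solutions starting near this rest state converge to nearby rest states. □

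## REFERENCES

[1] W. Wang and J.-J. E. Slotine, "Adaptive synchronization in coupled dynamic networks," arXiv:nlin/0403030, 2004.

[2] W. Wang and J.-J. E. Slotine, "Where to go and how to go: a theoretical study of different leader roles in networked systems," arXiv:physics/0407121, 2004.

[3] U. Parlitz, "Estimating model parameters from time series by autosynchronization," *Phys. Rev. Lett.*, vol. 76, 1996.

[4] W. Lin and H.-F. Ma, "Failure of parameter identification based on adaptive synchronization techniques," *Phys. Rev. E*, vol. 75, 2007; arXiv:nlin/0701002.

[5] S. Wang, H. Zhang and Z. Chen, "Adaptive cooperative tracking and parameter estimation of an uncertain leader over general directed graphs," arXiv:2003.10622.

[6] S. Wang, X. Meng, H. Zhang and F. L. Lewis, "Learning nonlinear dynamics in synchronization of knowledge-based leader-following networks," arXiv:2112.14676.

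[7] H. Shim, J. G. Lee and B. D. O. Anderson, "Adaptation of parameters in heterogeneous multi-agent systems," arXiv:2509.00801.

[8] V. Borkar and P. Varaiya, "Adaptive control of Markov chains, I: finite parameter set," *IEEE Trans. Automat. Control*, vol. 24, 1979.

[9] D. G. Aronson, G. B. Ermentrout and N. Kopell, "Amplitude response of coupled oscillators," *Physica D*, vol. 41, 1990.

[10] H. Daido and K. Nakanishi, "Aging transition and universal scaling in oscillator networks," *Phys. Rev. Lett.*, vol. 93, 2004.

[11] H. Kokame, K. Hirata, K. Konishi and T. Mori, "Difference feedback can stabilize uncertain steady states," *IEEE Trans. Automat. Control*, vol. 46, 2001.

[12] K. Pyragas, V. Pyragas, I. Z. Kiss and J. L. Hudson, "Stabilizing and tracking unknown steady states of dynamical systems," *Phys. Rev. Lett.*, vol. 89, 2002.

[13] M. A. Hassouneh, H.-C. Lee and E. H. Abed, "Washout filters in feedback control: benefits, limitations and extensions," *Proc. American Control Conference*, 2004.

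[14] M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.

[15] I. Panageas and G. Piliouras, "Gradient descent only converges to minimizers: non-isolated critical points and invariant regions," *Proc. ITCS*, 2017.

[16] B. Aulbach, *Continuous and Discrete Dynamics near Manifolds of Equilibria*, Lecture Notes in Mathematics 1058, Springer, 1984.

[17] A. R. Sourour, "A factorization theorem for matrices," *Linear and Multilinear Algebra*, vol. 19, 1986.

[18] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, 1958.

[19] P. Kokotović, H. K. Khalil and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*, Academic Press, 1986.
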